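# A CRITICAL CONDITION NUMBER FOR MULTI-TIER FEDERATED LEARNING ON VERTICALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the iterates of Tiered Decentralized Coordinate Descent (TDCD) settle on a model. TDCD trains across $N$ silos that hold different features. Each silo has $K$ clients that hold different samples and take $Q$ local steps per round. Its known guarantees contain an error term that neither more rounds nor more clients remove. For federated averaging on strongly convex losses, such a term is a fixed offset. We show that for TDCD this can be guaranteed if and only if the condition number is below

$$\kappa^*=1+\frac{2Q}{(Q-1)(\sqrt N-1)}.$$

Below $\kappa^*$, small steps give linear convergence to a single model, up to a variance of order $1/K$. Above $\kappa^*$, one objective keeps TDCD oscillating at every step size. We also find the exact worst-case Lipschitz constant of a round and the exact threshold for linear models. The two thresholds coincide precisely when $N$ is a perfect square.

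**Index Terms:** vertical federated learning, local updates, coordinate descent, fixed points, worst-case analysis

## 1. Introduction

Training data is often divided in two ways at once. Different organizations record different features of the same people, and each organization spreads its records over many branches. Das and Patterson [1] introduced TDCD for this setting. It runs federated averaging [2] inside each organization, and parallel block descent with stale information [3] between organizations.

The analysis in [1] bounds the average squared gradient norm. For step size $\eta$, two terms remain after many rounds. One has order $\eta/K$. The other has order $\eta^2$ and does not depend on $K$. The second term could mean that training settles on a slightly wrong model, or that the model never stops moving. Later analyses of TDCD and its relatives [4, 5] also bound average gradients, so they do not separate these possibilities. Primal-dual and splitting methods for the same data layout [6, 7] use different updates.

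With one silo the answer is known. On smooth strongly convex losses, a round of federated averaging is a contraction for every condition number [8]. Its fixed point is biased [9, 10], and the stochastic iterates have a unique stationary law whose bias can be reduced by extrapolation [11]. Charles and Rush [12] found cycles in federated averaging, but with non-convex clients. Cycles on strongly convex objectives are known for the heavy-ball method [13, 14], where conservative tuning removes them. Our mechanism uses Hessian rows evaluated at different points. A related effect enters the Lipschitz parameters of Cheung, Cole and Tao [15] for asynchronous coordinate descent.

We show that combining the two tiers creates a threshold that a smaller constant step cannot remove. To our knowledge, neither this threshold nor the convergence of the TDCD iterates has been established before.

Our contributions are as follows: (1) we compute the exact worst-case Lipschitz constant of a round, extending the contraction factor of [8] to any number of silos; (2) below $\kappa^*$, we prove last-iterate convergence with no assumption on client similarity; (3) above $\kappa^*$, we give one objective on which TDCD oscillates at every step size, even with many identically distributed clients; (4) we determine the threshold for the linear models of [1].

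## 2. System Model and Problem Formulation

This section fixes the network, the data partition and the two classes of losses that we study.

### 2.1 System Architecture and Training Data

There are $N\ge2$ silos, each with a hub and $K$ clients. The data matrix has $M$ rows $X_i\in\mathbb R^{1\times D}$. Silo $j$ holds a block $X_{ij}$ of every row and trains the matching block $\theta_j$ of the model $\theta=(\theta_1,\dots,\theta_N)$. Each silo divides the samples equally among its clients. We call the partition *aligned* if all silos divide them in the same way.

### 2.2 Loss Function

Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The samples of client $k$ in silo $j$ define a loss $F_{k,j}\in\mathcal F$ of the whole model. The objective is

$$\mathcal L=\frac1K\sum_{k=1}^KF_{k,j}\qquad\text{for every }j.$$

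For aligned partitions, $F_{k,j}=F_k$ does not depend on $j$.

In a *linear model*, a batch $\zeta$ has the loss

$$\frac1{|\zeta|}\sum_{i\in\zeta}f_i(X_i\theta)+\frac\mu2\|\theta\|^2,\qquad\text{where}\quad\frac1{|\zeta|}\sum_{i\in\zeta}X_i^TX_i\preceq(L-\mu)I. \tag{1}$$

Each $f_i$ is convex with a 1-Lipschitz derivative. A client draws batches of a fixed size uniformly from its samples. For linear models, $L$ always refers to the bound in (1).

## 3. The Algorithm

A round of TDCD starts from a global model $\theta$. The hubs exchange intermediate information, which lets each client evaluate partial gradients with the other silos' blocks frozen. Client $k$ of silo $j$ sets $u^0_{k,j}=\theta_j$ and takes $Q\ge2$ steps

$$u^{t+1}_{k,j}=u^t_{k,j}-\eta\nabla_jF^t_{k,j}(y^t_{k,j}),\qquad y^t_{k,j}=(u^t_{k,j},\theta_{-j}). \tag{2}$$

Here $F^t_{k,j}$ is the minibatch loss. In the *full-batch* case it equals $F_{k,j}$. Each hub then averages:

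$$T(\theta)_j=\frac1K\sum_{k=1}^Ku^Q_{k,j}.$$

The iterates are $\theta^{r+1}=T(\theta^r)$, and we write $\bar T=\mathbb E\,T$. Throughout, the step size is constant and $0<\eta\le1/L$. This range contains every step size allowed in [1].

## 4. Convergence Analysis

We use the following assumptions.

**Assumption 1.** Every minibatch loss belongs to $\mathcal F$.

**Assumption 2.** Minibatches are i.i.d. over iterations and independent across the clients of a silo. At every point, $\mathbb E\nabla F^t_{k,j}=\nabla F_{k,j}$ and $\mathbb E\|\nabla_jF^t_{k,j}-\nabla_jF_{k,j}\|^2\le\sigma^2$.

For $\Gamma>1$, define

$$\kappa^*(\Gamma)=1+\frac{2Q}{(Q-1)(\Gamma-1)},\qquad \nu(\Gamma)=\mu-\frac{Q-1}{Q}\cdot\frac{(L-\mu)(\Gamma-1)}2 .$$

Then $\nu(\Gamma)>0$ exactly when $\kappa<\kappa^*(\Gamma)$. All proofs are in Appendix A.

**Theorem 4.1 (Exact factor of a round).** Let $\alpha=1-\eta(L+\mu)/2$ and $\beta=\eta(L-\mu)/2$. Define $\rho=s_Q$ by

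$$s_1=1-\eta\mu,\qquad s_{t+1}=\alpha s_t+\beta\sqrt{s_t^2+N-1}. \tag{3}$$

For aligned full-batch TDCD, the following hold.

(a) $T$ is $\rho$-Lipschitz.

(b) There are $C^\infty$ instances with $K=2$ on which $T$ is linear near a fixed point and has an eigenvalue arbitrarily close to $\rho$.

(c) If $\rho>1$, there is a $C^\infty$ instance with $K=2$ on which TDCD fails to converge from a nonempty open set of initial models.

(d) If $\kappa\ge\kappa^*(\sqrt N)$, then $\rho>1$ for every $\eta$. If $\kappa\le(\sqrt N+1)/(\sqrt N-1)$, then $\rho<1$ for every $\eta$.

Setting $N=1$ in (3) gives the known factor $(1-\eta\mu)^Q$ of federated averaging. The next theorem allows minibatches and unaligned partitions.

**Theorem 4.2 (Below the threshold).** Let $\kappa<\kappa^*(\sqrt N)$, $\nu=\nu(\sqrt N)$ and $\eta\le\nu/(2NQL^2)$. Under Assumptions 1 and 2, $\bar T$ has a unique fixed point $\bar\theta$, and

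$$\mathbb E\|\theta^r-\bar\theta\|^2\le\Big(1-\frac{\eta Q\nu}2\Big)^{2r}\|\theta^0-\bar\theta\|^2+\frac{2\eta N\sigma^2}{\nu K}. \tag{4}$$

By Theorems 4.1 and 4.2, some step size makes full-batch TDCD converge on all instances if and only if $\kappa<\kappa^*(\sqrt N)$. The instance in Theorem 4.1(c) depends on $\eta$, so one might still hope to tune the step to the instance. The next theorem rules this out.

**Theorem 4.3 (Above the threshold).** Let $\kappa>\kappa^*(\sqrt N)$. There are an objective $\mathcal L\in\mathcal F$ on $\mathbb R^{3N}$ with minimizer $\theta^*$, a linear function $\ell$, a nonempty open cone $\mathcal C$ with vertex $\theta^*$, and constants $c,C>0$ with the following property. Take any $\eta\in(0,1/L]$ and $\theta^0\in\mathcal C$, put $n=\lceil1/(\eta L)\rceil$, and consider the inequalities

$$\|\theta^r-\theta^*\|\le C\eta,\qquad\max_{r\le s\le r+n}\|\theta^s-\theta^r\|\ge c\eta. \tag{5}$$

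(a) If each silo has two full-batch clients with losses $\mathcal L\pm\ell$, then (5) holds for all $r\ge r_0$.

(b) If client $k$ of each silo uses the minibatch losses $\mathcal L-\omega^t_k\ell$, with all $\omega^t_k$ independent and uniform on $[-1,1]$, then (5) holds for all $r_0\le r\le R$ with probability at least $1-6N(R+n)e^{-c'K}$.

The constants $r_0$ and $c'>0$ may depend on $\eta$ and $\theta^0$, but not on $K$ or $R$.

Case (b) satisfies the assumptions of [1]. Its oscillation has squared amplitude of order $\eta^2$, the same order in $\eta$ as the $K$-independent term there. Adding clients does not shrink it. Below the threshold, (4) shows that all fluctuation vanishes as $K$ grows.

For linear models, $\sqrt N$ is replaced by

$$\gamma_N=\min_{b>0}\Big\{\frac b2+\frac{N^2-\Delta(b)^2}{2Nb}\Big\},\qquad\Delta(b)=\operatorname{dist}\big(b,\{N,N-2,\dots,-N\}\big). \tag{6}$$

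**Theorem 4.4 (Linear models).** We have $1<\gamma_N\le\sqrt N$, and $\gamma_N=\sqrt N$ if and only if $N$ is a perfect square.

(a) If $\kappa<\kappa^*(\gamma_N)$, then Theorem 4.2 holds for all linear models with $\nu=\nu(\gamma_N)$.

(b) If $\kappa>\kappa^*(\gamma_N)$, there is one aligned full-batch linear model with $K=2$ such that, for every $\eta$, $T$ has a fixed point whose Jacobian has an eigenvalue of real part greater than 1. For each $\eta$, shrinking some of its feature columns gives an instance with a bounded non-convergent trajectory.

The threshold arises because, after the first local step, the silos evaluate gradients at $N$ different points. The sensitivity of the update is then assembled from block rows of $N$ different Hessians, and such a matrix can have negative eigenvalues. The clients' displacements can cancel at the hub, so this situation can recur in every round.

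Both tiers are needed. With one full-batch client per silo, a round is a gradient step of length $\eta Q$ with relative error at most $\eta QL/2$. Small steps then converge for every $\kappa$.

## 5. Numerical Values

The table evaluates the thresholds from the formulas above. Each entry gives the general threshold, followed by the threshold for linear models.

| $N$ | $\gamma_N$ | $Q=2$ | $Q=4$ | $Q\to\infty$ |
|---|---|---|---|---|
| 2 | 5/4 | 10.66, 17 | 7.44, 11.67 | 5.83, 9 |
| 3 | 5/3 | 6.46, 7 | 4.64, 5 | 3.73, 4 |
| 4 | 2 | 5, 5 | 3.67, 3.67 | 3, 3 |
| 9 | 3 | 3, 3 | 2.33, 2.33 | 2, 2 |

With one local step, full-batch TDCD is gradient descent and has no threshold. The second step creates one, and all further steps together only halve $\kappa^*-1$. The number of silos matters more, since $\kappa^*\to1$ as $N\to\infty$.

These are worst-case values, and they say nothing about how often oscillation occurs on real data. The oscillation in (5) has size proportional to $\eta$, so it is consistent with the gradient bounds of [1, 4]. The objective of Theorem 4.3 is smooth except at its minimizer, where the Hessian is discontinuous.

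## 6. Conclusion

We have determined when constant-step TDCD can be guaranteed to settle on smooth strongly convex losses. Below an explicit condition number, its residual error is a fixed offset plus a variance of order $1/K$. Above it, the error can be an oscillation that persists at every step size and with arbitrarily many clients. For linear models, two questions remain open: the boundary case $\kappa=\kappa^*(\gamma_N)$, and whether one data set can force non-convergence, and not only instability, at all step sizes.

## Appendix A. Proofs of the Theorems and Supporting Lemmas

### A.1 Notation

Put $\bar L=(L+\mu)/2$ and $d=(L-\mu)/2$. We use one standard fact, a rearrangement of [16, Theorem 2.1.12]:

$$F\in\mathcal F\quad\Longrightarrow\quad y\mapsto\nabla F(y)-\bar Ly\ \text{ is $d$-Lipschitz}. \tag{7}$$

In our constructions, silo $j$ owns a *state* $x_j\in\mathbb C\cong\mathbb R^2$ and one or two real *clocks* $\tau_j$. We write $\theta=(x,\tau)$. For Hermitian $H$, the gradient of $\frac12x^*Hx$ is $Hx$. We also use the following notation.

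- $e_j$ is the $j$th basis vector and $\mathbf 1$ is the all-ones vector.
- $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, $x_\perp=\Pi x$ and $x_\parallel=x-x_\perp$.
- $J_j=\mathrm i(\mathbf 1e_j^T-e_j\mathbf 1^T)$. It is Hermitian, and its row $j$ has diagonal entry $0$ and all other entries $-\mathrm i$.
- $\chi$ is smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

### A.2 Supporting Lemmas

The first lemma computes a round whose local steps are linear.

**Lemma 1.** Suppose that in step $t$, silo $j$ updates its state by $u\leftarrow u-\eta(H^t_jx^t)_j$, where $x^t$ is $x$ with entry $j$ replaced by $u$. Suppose that row $j$ of $H^t_j$ has diagonal entry $q_t\in[0,L]$, sum $g_t\in\mathbb C$ and equal off-diagonal entries, with $q_t,g_t$ independent of $j$. Put

$$\pi_t=\prod_{t<s<Q}(1-\eta q_s),\qquad A=\prod_{s=0}^{Q-1}(1-\eta q_s),\qquad B=\frac\eta{N-1}\sum_{t=0}^{Q-1}\pi_t(q_t-g_t).$$

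Then the round maps $x$ to $mx_\parallel+m'x_\perp$, where

$$m=A+(N-1)B=1-\eta\sum_t\pi_tg_t,\qquad m'=A-B,\qquad|m|^2-|m'|^2\ge2NA\operatorname{Re}B. \tag{8}$$

Suppose also that $g_0>0$, and that for $t\ge1$ we have $q_t=q$ and $\operatorname{Re}g_t=-h$ with $h\ge g_0/(Q-1)$. Then

$$\operatorname{Re}m\ge1+\eta\Big(h-\frac{g_0}{Q-1}\Big). \tag{9}$$

*Proof.* The step is $u\leftarrow(1-\eta q_t)u+\eta\frac{q_t-g_t}{N-1}\sum_{l\ne j}x_l$. Hence the final state is $Ax_j+B\sum_{l\ne j}x_l$, which gives both multipliers. For $x=\mathbf 1$, the step reads $u-1\leftarrow(1-\eta q_t)(u-1)-\eta g_t$, which gives the second formula for $m$. Expanding gives $|m|^2-|m'|^2=2NA\operatorname{Re}B+N(N-2)|B|^2$.

For (9), put $\lambda=1-\eta q\in[0,1]$ and $\Sigma=\sum_{t=0}^{Q-2}\lambda^t\ge1$. Then $\operatorname{Re}m=1+\eta(h\Sigma-g_0\lambda^{Q-1})$ and $\lambda^{Q-1}\le\Sigma/(Q-1)$. ∎

The second lemma is the usual logarithmic cutoff. It lets us switch between Hessians at almost no cost in $\mu$ and $L$.

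**Lemma 2.** Let $E(\xi)$ be a smooth path of Hermitian matrices whose derivative has compact support. Let $\psi$ be smooth on an open set, with $\|x\|\|\nabla\psi\|$ and $\|x\|^2\|\nabla^2\psi\|$ bounded there. For $\Lambda\ge1$, put $\xi=\psi/\Lambda$ and $G=\frac12x^*E(\xi)x$. Then

$$\nabla G=(E(\xi)x,0)+O(\|x\|/\Lambda),\qquad\nabla^2G=\operatorname{diag}(E(\xi),0)+O(1/\Lambda).$$

*Proof.* Apply the product rule. The remaining gradient term is $O(\|x\|^2\|\nabla\xi\|)$. The remaining Hessian terms are $O(\|x\|\|\nabla\xi\|+\|x\|^2\|\nabla\xi\|^2+\|x\|^2\|\nabla^2\xi\|)$. ∎

The hypothesis holds for the logarithm of the distance to an affine subspace, wherever that distance is positive and at least $\|x\|$. It also holds for differences of such logarithms. Where $\xi$ becomes infinite below, $E(\xi)$ is locally constant.

The third lemma identifies $\gamma_N$. For $z\in\mathbb R^N$, write $S(z)=\sum_jz_j$.

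**Lemma 3.** The number $\gamma_N$ is the maximum of $\mathbb E[\|z\|_1|S(z)|]$ over random vectors with $\mathbb E\|z\|^2=\mathbb ES(z)^2=1$. A finitely supported law attains it. Moreover $1<\gamma_N\le\sqrt N$, with $\gamma_N=\sqrt N$ exactly when $N$ is a perfect square.

*Proof.* Reweighting the law by $\|z\|^2$ and normalizing $z$, we may assume $\|z\|=1$. The maximum is then the highest point above abscissa 1 in the convex hull of the compact set $\{(S^2,\|z\|_1|S|):\|z\|=1\}$. It is therefore attained with finite support.

The abscissas fill $[0,N]$, and 1 is an interior point. By the supporting line theorem, the maximum is the least value of $a+a'$ such that

$$\langle\epsilon,z\rangle S(z)\le a\|z\|^2+a'S(z)^2\qquad\text{for all }z\in\mathbb R^N,\ \epsilon\in\{\pm1\}^N.$$

Put $k=S(\epsilon)$, and decompose $z$ along $\mathbf 1$ and $\mathbf 1^\perp$. The condition for this $\epsilon$ becomes

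$$kv^2+\sqrt{N^2-k^2}\,vw\le(a+Na')v^2+aw^2\qquad\text{for all }v,w\in\mathbb R.$$

Some $\epsilon$ has $|k|<N$, so $a>0$ is necessary. Given $a>0$, the condition is $4Naa'\ge N^2-(k-2a)^2$. Setting $b=2a$ gives (6).

A Gaussian vector with covariance $I/N$ shows that $\gamma_N>1$, because $\|z\|_1\ge|S|$ with strict inequality when the signs are mixed. Taking $b=\sqrt N$ in (6) gives $\gamma_N\le\sqrt N$, strictly unless $N$ is a square. If $N=k^2$, choose signs with $S(\epsilon)=k$. Then $z=\epsilon/k$ attains $\sqrt N$. ∎

### A.3 Proof of Theorem 4.1

**(a)** Run a round from two distinct models $\theta,\theta'$. Let $\delta$ denote differences between the runs, divided by $\|\theta-\theta'\|$. By (7), a local step has the form $u\leftarrow\alpha u+\beta R_k(y)_j$, where $R_k$ is 1-Lipschitz.

Fix $k$ and put $a_t^2=\sum_j\|\delta u^t_{k,j}\|^2$. In the first step all silos evaluate $R_k$ at the same point, so $a_1\le\alpha+\beta=s_1$. In later steps each frozen block appears in $N-1$ silos, so $\sum_j\|\delta y^t_{k,j}\|^2=a_t^2+N-1$. The triangle inequality gives

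$$a_{t+1}\le\alpha a_t+\beta\sqrt{a_t^2+N-1}.$$

Hence $a_Q\le\rho$. Averaging over $k$ proves (a).

**(b)** Take $\mu<\mu'<L'<L$. Let $\alpha',\beta',s'_t,\rho'$ be the quantities of the theorem for $\mu',L'$, and put $p=1-\eta L'\in(0,1)$. For $1\le t<Q$, let $y_{j,t}=\mathbf 1+(s'_t-1)e_j$, and let $w_{j,t}$ be the unit vector along $y_{j,t}-\|y_{j,t}\|e_j$. The reflection $I-2w_{j,t}w_{j,t}^T$ sends $y_{j,t}$ to $\|y_{j,t}\|e_j$. For $\lambda\in[0,1]$ and $\varepsilon\ge0$, put

$$E_{j,t}=\lambda\big((L'-\mu')w_{j,t}w_{j,t}^T+\varepsilon J_j\big).$$

The points $\theta^\pm_{j,t}=\big(0,\pm\eta(1+p+\dots+p^{t-1})e_j\big)$ are distinct and nonzero. Choose $\varrho>0$ so that the closed balls of radius $\varrho$ around them are disjoint and avoid 0. Define

$$\mathcal L=\frac{\mu'}2\|x\|^2+\frac{L'}2\|\tau\|^2+\frac12\sum_{j,t,\pm}\chi\Big(\frac1\Lambda\log\frac{\varrho}{\|\theta-\theta^\pm_{j,t}\|}\Big)x^*E_{j,t}x,\qquad F_\pm=\mathcal L\mp\sum_j\tau_j .$$

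These functions are $C^\infty$. By Lemma 2, they lie in $\mathcal F$ when $\varepsilon$ is small and $\Lambda$ is large.

From $\theta=0$, client $\pm$ of silo $j$ visits the points $\theta^\pm_{j,t}$. The losses are quadratic near these points and near 0, and the linear terms cancel in the average. Thus, near 0,

$$T(x,\tau)=(mx_\parallel+m'x_\perp,\ p^Q\tau),$$

where $m,m'$ come from Lemma 1 with $H^0_j=\mu'I$ and $H^t_j=\mu'I+E_{j,t}$.

Take $\lambda=1$, $\varepsilon=0$ and $x=\mathbf 1$ in this linear recursion. The first step gives $s'_1$. By the reflection identity, step $t$ sends $s'_t$ to $\alpha's'_t+\beta'\|y_{j,t}\|=s'_{t+1}$. So $m=\rho'$, which tends to $\rho$ as $(\mu',L')\to(\mu,L)$.

**(c)** Choose $\rho'>1$ and a small $\varepsilon>0$. By (8), $\operatorname{Re}m$ does not depend on $\varepsilon$, and $\operatorname{Im}m>0$ when $\lambda>0$. We have $|m|<1$ at $\lambda=0$ and $|m|>1$ at $\lambda=1$. So some $\lambda$ gives $|m|=1$ and $m\ne1$.

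The off-diagonal entries in row $j$ of $w_{j,t}w_{j,t}^T$ are negative. Hence $\operatorname{Re}B\ge0$ and $|m'|\le1$. A small ball around 0 is therefore invariant, and in it each round rotates $x_\parallel$ by a fixed nonzero angle. No trajectory in this ball with $x_\parallel\ne0$ converges.

**(d)** Put $\lambda=\alpha+\beta/\sqrt N\in(0,1)$ and $h=d(\sqrt N-1)-\mu$. Since $\sqrt{s^2+N-1}\ge(s+N-1)/\sqrt N$, we have $s_{t+1}-1\ge\lambda(s_t-1)+\eta h$. Therefore

$$\rho-1\ge\eta\Big(h\sum_{t=0}^{Q-2}\lambda^t-\mu\lambda^{Q-1}\Big).$$

If $\kappa\ge\kappa^*(\sqrt N)$, then $h\ge\mu/(Q-1)$ and the right side is positive. If $\kappa\le(\sqrt N+1)/(\sqrt N-1)$, then $\alpha+\beta\sqrt N\le1$, so $s_t<1$ by induction. ∎

### A.4 Proofs of Theorems 4.2 and 4.4(a)

Let $\Gamma=\sqrt N$ in general and $\Gamma=\gamma_N$ for linear models. Run a round from $\theta\ne\theta'$ with the same minibatches. Normalize differences as before, and let $v=\delta\theta$, so that $\|v\|=1$.

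By (7), the gradient difference in step $t$ equals $H^t_{k,j}\,\delta y^t_{k,j}$ for a symmetric matrix with $\mu I\preceq H^t_{k,j}\preceq LI$. One can take $\bar LI$ plus a multiple of a reflection. For linear models, we instead take

$$H^t_{k,j}=\mu I+\frac1{|\zeta|}\sum_{i\in\zeta}w_iX_i^TX_i,$$

where $w_i\in[0,1]$ is a difference quotient of $f_i'$.

Fix a client and drop its indices. The vector $\epsilon^t=\delta u^t-v_j$ satisfies

$$\epsilon^{t+1}=(I-\eta[H^t]_{jj})\epsilon^t-\eta(H^tv)_j,\qquad\epsilon^0=0.$$

So $\|\epsilon^t\|\le t\eta L$, and $\epsilon^Q$ is within $(\eta QL)^2/2$ of $-\eta\sum_t(H^tv)_j$. Put $\bar H^t_j=\frac1K\sum_k\mathbb EH^t_{k,j}$ and $b^t_j=(\bar H^t_jv)_j$. Then

$$\Big\|\delta\bar T-\Big(v-\eta\sum_tb^t\Big)\Big\|\le\frac{\sqrt N}2(\eta QL)^2,\qquad\|b^t\|\le\sqrt NL. \tag{10}$$

The vector $b^0$ equals $\delta\nabla\mathcal L$, so $\langle b^0,v\rangle\ge\mu$. We claim that

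$$\langle b^t,v\rangle\ge\mu-d(\Gamma-1)\qquad\text{for }t\ge1. \tag{11}$$

In general, $\|\bar H^t_j-\bar LI\|\le d$. This gives $\langle b^t,v\rangle\ge\bar L-d\sum_j\|v_j\|\ge\bar L-d\sqrt N$, which is (11).

For linear models, uniform sampling gives $\bar H^t_j=\mu I+\frac1M\sum_iw_{ij}X_i^TX_i$ with $w_{ij}\in[0,1]$. Averaging (1) gives $\frac1M\sum_iX_i^TX_i\preceq2dI$. Keeping the factor $1/M$, append rows with weights $w_{ij}=0$ to make this an equality. Let $z_i=(X_{ij}v_j)_{j\le N}$. Then

$$\frac1M\sum_i\|z_i\|^2=\frac1M\sum_iS(z_i)^2=2d.$$

By Lemma 3 and homogeneity,

$$\langle b^t,v\rangle-\mu=\frac1M\sum_{i,j}w_{ij}z_{ij}S(z_i)\ge\frac1{2M}\sum_i\big(S(z_i)^2-\|z_i\|_1|S(z_i)|\big)\ge d(1-\gamma_N).$$

This proves (11).

It follows that $\sum_t\langle b^t,v\rangle\ge Q\nu$. Using (10) and $\sqrt{1+a}\le1+a/2$, we obtain

$$\|\delta\bar T\|\le1-\eta Q\nu+N(\eta QL)^2\le1-\eta Q\nu/2.$$

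So $\bar T$ is a contraction and has a unique fixed point $\bar\theta$.

It remains to bound the variance of a round, given $\theta$. The mean local step $u\mapsto u-\eta\nabla_jF_{k,j}(u,\theta_{-j})$ is 1-Lipschitz, so it does not increase variance. Each minibatch adds at most $\eta^2\sigma^2$. Independence within each silo gives $\mathbb E\|T(\theta)-\bar T(\theta)\|^2\le NQ\eta^2\sigma^2/K$. Hence

$$\mathbb E\|\theta^{r+1}-\bar\theta\|^2\le(1-\eta Q\nu/2)^2\,\mathbb E\|\theta^r-\bar\theta\|^2+NQ\eta^2\sigma^2/K.$$

Summing the geometric series proves (4). ∎

### A.5 Proof of Theorem 4.3

**Step 1: the objective.** Choose $\mu<\mu'<L'<L''<L$ with $L'/\mu'>\kappa^*(\sqrt N)$. Let $w_j$ be the unit vector along $\mathbf 1-\sqrt Ne_j$. Row $j$ of $w_jw_j^T$ has diagonal entry below $1/2$, equal negative off-diagonal entries, and sum $-(\sqrt N-1)/2$. Put

$$H_0=\mu'I+\varepsilon\Pi,\qquad E_j(\xi)=\varepsilon\chi(\xi)J_j+(L'-\mu')\chi(\xi-1)w_jw_j^T,$$

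$$\mathcal L(x,\tau)=\frac12x^*H_0x+\frac{L'}2\|\tau\|^2+\frac12\sum_jx^*E_j(\xi_j)x,\qquad\xi_j=\frac1\Lambda\log\frac{|\tau_j|}{\|(x,\tau_{-j})\|}.$$

Set $\mathcal L(0)=0$ and $\ell=\sum_j\tau_j$.

The function $\mathcal L$ is homogeneous of degree 2 and smooth away from 0, so it is $C^1$. The $j$th summand vanishes outside the cone $|\tau_j|>\|(x,\tau_{-j})\|$. These cones are disjoint, and Lemma 2 applies on each. Fix $0<\varepsilon<(L'-\mu')/2$ so small that, for all large $\Lambda$, the Hessian has its spectrum in $[\mu,L'']$ away from 0. Then $\mathcal L\in\mathcal F$ and $\theta^*=0$.

In Steps 2 and 3, no constant depends on $\Lambda$, $\eta$ or $\theta$. Put $p=1-\eta L'\ge1-L'/L>0$.

**Step 2: the round with $\xi$ frozen.** Let $m(\xi),m'(\xi)$ be the multipliers of Lemma 1 for $H^0_j=H_0$ and $H^t_j=H_0+E_j(\xi)$, $t\ge1$. By (8), $(m-1)/\eta$ is bounded and Lipschitz in $\xi$, uniformly in $\eta$. We claim that for some $c_0>0$:

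1. $|m|\ge\max(|m'|,p^Q)+3c_0\eta$ for all $\xi$.
2. $|m-1|\ge3c_0\eta$ for all $\xi$.
3. $|m|\le1-3c_0\eta$ for $\xi\le0$, and $|m|\ge1+3c_0\eta$ for $\xi\ge2$.

In row $j$, the diagonal entry is at most $L'$ and the other entries have real part at most $-\varepsilon/N$. So $A\ge p^Q$ and $\operatorname{Re}B\ge\eta\varepsilon/N$. Since $m$ and $m'$ are bounded, (8) gives the first claim.

For $\xi\le1$, every row sum has real part $\mu'$, so $\operatorname{Re}m\le1-\eta\mu'$. For $\xi\ge1$, (8) gives $\operatorname{Im}m\ge\eta\varepsilon$. This proves the second claim.

For $\xi\le0$, $m$ is real and $0<m\le1-\eta\mu'$. For $\xi\ge2$, apply (9) with $h=(L'-\mu')(\sqrt N-1)/2-\mu'$, which exceeds $\mu'/(Q-1)$. This proves the third claim.

**Step 3: the true round.** Let $x\ne0$ and $\|\tau\|\le\|x\|$, and put $\xi=\Lambda^{-1}\log(\eta/\|x\|)$. We show that

$$\bar T(x,\tau)=\big(m(\xi)x_\parallel+m'(\xi)x_\perp,\ p^Q\tau\big)+O(\eta\|x\|/\Lambda). \tag{12}$$

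In both cases of the theorem, $\bar T_j$ is the expected endpoint of one client using the losses $\mathcal L-\omega^t\ell$. In case (a), all $\omega^t$ equal one uniform random sign. Let $(x^t,\tau^t)$ be this client's view after $t$ steps.

Since $\nabla_x\mathcal L(0,\tau)=0$, we have $\|x^{t+1}-x^t\|\le(L''/L)\|x^t\|$. So $\|x^t\|/\|x\|$ lies between two positive constants. By Lemma 2,

$$\tau^t_j=p^t\tau_j+\eta W_t+O(\eta\|x\|/\Lambda),\qquad W_t=\sum_{s<t}p^{t-1-s}\omega^s. \tag{13}$$

Since $\mathbb EW_Q=0$, this proves the clock part of (12).

At $t=0$, all $\xi_l\le0$. Now let $t\ge1$. For $l\ne j$, the bound $|\tau_l|\le\|x\|$ gives $\xi_l\le O(1/\Lambda)$, and so $E_l(\xi_l)=O(1/\Lambda)$.

For $l=j$, the denominator in $\xi_j$ is comparable to $\|x\|$. By (13), the numerator is $|\eta W_t+O(\|x\|)|$. The function $\log^+$ is 1-Lipschitz and satisfies $|\log^+(ab)-\log^+a|\le|\log b|$. Hence

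$$\max(\xi_j,0)=\max(\xi,0)+O\big((1+|\log|W_t||)/\Lambda\big).$$

Moreover, $\mathbb E|\log|W_t||=O(1)$. Indeed, $1\le|W_t|\le Q$ in case (a). In case (b), $|W_t|\le Q$ and $W_t$ has density at most $1/2$.

The path $E_j$ is Lipschitz and vanishes on $(-\infty,0]$, so $\mathbb E\|E_j(\xi_j)-E_j(\xi)\|=O(1/\Lambda)$. By Lemma 2, each state update therefore equals the linear update of Step 2, plus an error of expected size $O(\eta\|x\|/\Lambda)$. Later steps multiply this error by factors in $[0,1]$. This proves (12).

**Step 4: an invariant cone.** Put $a=\|x_\parallel\|$, $b=\|(x_\perp,\tau)\|$ and $\mathcal C=\{b<a\}$. On $\mathcal C$ we have $\|\tau\|\le a\le\|x\|\le\|\theta\|\le2a$. Fix $\Lambda$ so large that the error in (12) is at most $c_0\eta a/2$ on $\mathcal C$.

Call a round from $\theta\in\mathcal C$ *good* if $\|T(\theta)-\bar T(\theta)\|\le c_0\eta a/2$. In case (a), every such round is good. By the first claim of Step 2, the values after a good round satisfy

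$$\big|a^+-|m|a\big|\le c_0\eta a,\qquad b^+\le(|m|-2c_0\eta)a<a^+.$$

So the iterate stays in $\mathcal C$, and $a^+/a$ lies between positive constants independent of $\eta$. By the third claim,

$$a^+\le(1-2c_0\eta)a\ \text{ if }a\ge\eta,\qquad a^+\ge(1+2c_0\eta)a\ \text{ if }a\le\eta e^{-2\Lambda}/2.$$

Hence, as long as all rounds are good, there is a deterministic $r_0$ such that

$$c_1\eta\le a_r\le C_1\eta\qquad\text{for }r\ge r_0, \tag{14}$$

where $c_1,C_1>0$ are independent of $\eta$ and $\theta^0$. At all times, $\min(a_0,c_1\eta)\le a_r\le\max(a_0,C_1\eta)$. This proves the first inequality in (5).

**Step 5: the iterates keep moving.** Superscripts now count rounds. Suppose that $\|\theta^s-\theta^r\|\le\vartheta a_r$ for $r\le s\le r+n$, where $\vartheta\le1/2$. Then $\xi$ varies by $O(\vartheta)$ over these rounds. By (12) and the Lipschitz bound of Step 2,

$$\big\|x^{s+1}_\parallel-x^s_\parallel-(m_r-1)x^r_\parallel\big\|\le(c_0+O(\vartheta))\,\eta a_r\qquad\text{for }r\le s<r+n,$$

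where $m_r$ is the multiplier at round $r$. Choose $\vartheta<c_0/L$, independent of $\eta$, so that the right side is at most $2c_0\eta a_r$. Summing over $s$ and using the second claim of Step 2 gives

$$\|x^{r+n}_\parallel-x^r_\parallel\|\ge nc_0\eta a_r\ge c_0a_r/L>\vartheta a_r,$$

a contradiction. With (14), this proves the second inequality in (5), with $c=\vartheta c_1$. Case (a) follows.

In case (b), $T(\theta)$ is the mean of $K$ i.i.d. vectors in $\mathbb R^{3N}$. While all earlier rounds are good, these vectors are uniformly bounded and $a$ is bounded below. By Hoeffding's inequality in each coordinate, the next round fails to be good with probability at most $6Ne^{-c'K}$. A union bound over $R+n$ rounds completes the proof. ∎

### A.6 Proof of Theorem 4.4(b)

**The samples.** Symmetrize the optimal law of Lemma 3 over coordinate permutations. Its second moment matrix is then $I/N$, because both its trace and the sum of its entries equal 1. Multiply each atom by the square root of $N$ times its probability. This gives a permutation-invariant family of vectors $a_i$ with $\sum_ia_ia_i^T=I$.

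Let $V_i=\{j:a_{ij}S(a_i)<0\}$. Row $j$ of $\sum_{i:\,j\in V_i}a_ia_i^T$ has equal off-diagonal entries. By symmetry, its sum is

$$\frac1{2N}\sum_i\big(S(a_i)^2-\|a_i\|_1|S(a_i)|\big)=-\frac{\gamma_N-1}2. \tag{15}$$

Choose $L'<L$ with $L'/\mu>\kappa^*(\gamma_N)$. Let $\mathcal G$ consist of the following pairs of a vector and a set of silos:

- $(\sqrt{L'-\mu}\,a_i,\ V_i)$, for each $i$ with $V_i\ne\emptyset$;
- $(\sqrt\varepsilon\,(e_j+\mathrm i(\mathbf 1-e_j)),\ \{j\})$, for each $j$.

For $(a,V)\in\mathcal G$ and a small $\epsilon_0>0$, put $z=\epsilon_0\sum_{j\in V}\tau_j$ and

$$\Psi_{a,V}(x,\tau)=\frac14\sum_{\omega\in\{\pm1,\pm\mathrm i\}}\big(\operatorname{Re}(\omega a^*x)+z\big)_+^2 .$$

This equals $\frac12|a^*x|^2+z^2$ when $z>|a^*x|$, and it vanishes when $z<-|a^*x|$. Give each silo two clocks. For $k=1,2$, define

$$F_k=\frac\mu2\|\theta\|^2-\sum_j\big(\tau^{(k)}_j-\tau^{(3-k)}_j\big)+\sum_{(a,V)\in\mathcal G}\Psi_{a,V}(x,\tau^{(k)}).$$

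After rescaling features, each $\Psi_{a,V}$ consists of four samples with loss $\frac12(\cdot)_+^2$. The linear term is one sample with features of size $O(\epsilon_0)$ and a linear loss. The Gram matrix in (1) has no state–clock entries. Its state block is $\sum_{\mathcal G}aa^*\preceq(L'-\mu+\varepsilon N^2)I$, and its clock block is $O(\epsilon_0^2)$. So (1) holds for small $\varepsilon$ and $\epsilon_0$.

**A fixed point.** Put $p=1-\eta\mu$. Start with $x=0$ and all clocks equal to $-s$, where $0\le s\le\eta/(4N)$. The states remain zero. Client $k$ of silo $j$ moves its copy $v^t$ of $\tau_j^{(k)}$ by

$$v^{t+1}=pv^t+\eta-\eta\epsilon_0^2\phi_t,\qquad\phi_t=2\sum_{(a,V):\,j\in V}\big(v^t-(|V|-1)s\big)_+ .$$

We have $v^t\le Q\eta$, so $0\le\phi_t=O(\eta)$. For small $\epsilon_0$, independent of $\eta$, it follows that $v^t\ge\eta/2$ for $t\ge1$.

The other client moves its copy by $v\mapsto pv-\eta$. So the round changes every clock by the same amount,

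$$(1-p^Q)s-\frac{\eta\epsilon_0^2}2\sum_tp^{Q-1-t}\phi_t .$$

This is continuous in $s$ and negative at $s=0$. At $s=\eta/(4N)$, it is at least $\mu\eta^2/(4N)-O(\epsilon_0^2\eta^2)$, which is positive for small $\epsilon_0$. Hence some $s\in(0,\eta/(4N))$ gives a fixed point.

**Instability.** Consider the local trajectories of silo $j$ from this fixed point. At $t=0$, every pair has $z<0$. At $t\ge1$, a pair has $z>0$ if $j\in V$, and $z<0$ otherwise. Near the fixed point, states and clocks therefore decouple. The states follow Lemma 1 with

$$H^0_j=\mu I,\qquad H^t_j=\mu I+\sum_{(a,V):\,j\in V}aa^*\quad(t\ge1).$$

By (15), $h=(L'-\mu)(\gamma_N-1)/2-\mu-\varepsilon$. This exceeds $\mu/(Q-1)$ for small $\varepsilon$, so (9) gives $\operatorname{Re}m>1$ for every $\eta$.

Finally, fix $\eta$ and multiply all state features by $\lambda\in[0,1]$. This preserves (1) and the fixed point. At $\lambda=0$ we have $m=p^Q<1$, and (8) gives $\operatorname{Im}m>0$ for $\lambda>0$. So some $\lambda$ gives $|m|=1$ and $m\ne1$. Start with the clocks at their fixed values and with $x$ a small nonzero multiple of $\mathbf 1$. After $r$ rounds the state is $m^rx$, which is bounded and does not converge. ∎
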